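# A Dimension-Free Rounding Algorithm for the Semidefinite Relaxation of Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fountoulakis, Kundu, Kontopoulou and Drineas showed that the $\ell_1$ relaxation of sparse PCA can be rounded almost without loss to a vector whose sparsity does not depend on the dimension. That relaxation is NP-hard. We ask whether its tractable semidefinite lift has the same property, and at what sparsity. It does, for every covariance matrix: sampling coordinates by short random walks yields an $\exp(O(\sqrt{k/\epsilon}))$-sparse vector within a factor $1+\epsilon$ of the semidefinite value. For a finer guarantee, which measures relative error $\epsilon$ on the variance gained over a single feature and allows a small residual error $\delta$, we prove that the optimal sparsity is $\exp(\Theta(\sqrt{k/\epsilon}\,\log(1/\delta)))$. For additive error $\epsilon$ on matrices with rows of norm at most one, the polynomial $k/\epsilon^2$ of the original theorem must be replaced by $\exp((k/\epsilon^2)^{\Theta(1)})$.

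**Keywords.** Sparse PCA, semidefinite programming, randomized rounding, integrality gap.

## 1 Introduction

A principal component is easier to interpret when it involves few features. Given a positive semidefinite (PSD) covariance matrix $A\in\mathbb R^{n\times n}$, sparse PCA therefore asks for

$$\mathcal Z_k=\max\{x^TAx:\ \|x\|_2=1,\ \|x\|_0\le k\}. \tag{1}$$

Fountoulakis, Kundu, Kontopoulou and Drineas [FKKD15] relax the sparsity constraint to $\|x\|_1\le\sqrt k$ and sample coordinates of the relaxed optimum. When the rows of $A$ have Euclidean norm at most one, they obtain a vector with at most $200k/\epsilon^2$ non-zero entries in expectation. With constant probability its norm is $1+O(\epsilon)$ and its value is within $\epsilon$ of the relaxed optimum. The dimension $n$ plays no role in this trade-off.

Their theorem needs a global optimum of the relaxation, and finding one is NP-hard [LX26]. Replacing $xx^T$ by a matrix variable gives the semidefinite program (SDP) of [AGJL07],

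$$\mathrm{SDP}_k=\max\{\langle A,X\rangle:\ X\succeq0,\ \operatorname{tr}X=1,\ \|X\|_1\le k\}, \tag{2}$$

where $\|X\|_1=\sum_{i,j}|X_{ij}|$. This program is tractable, and $\mathrm{SDP}_k\ge\mathcal Z_k$. We study the following question.

> Does the dimension-free trade-off survive the lift? That is, can every solution of eqn. (2) be rounded almost without loss to a vector whose sparsity depends only on $k$ and the accuracy? If so, how large must that sparsity be?

**Related work.** The closest result is due to Chowdhury, Drineas, Woodruff and Zhou [CDWZ20]. Under the same row normalization, they threshold the top eigenvector of $X$ and obtain value $\mathcal Z_k/\alpha-\epsilon$ with $O(\beta^2k^2/\epsilon^2)$ coordinates. The parameters $\alpha$ and $\beta$ measure how far $X$ is from rank one and are not bounded a priori. Del Pia and Zhou [DZ25] round to a $k$-sparse vector, losing a factor $k$ in general and $O(\log n)$ under an assumption on $X$. At sparsity exactly $k$, the $\ell_1$ relaxation has a constant gap [DMMW17], while the gap of eqn. (2) is unbounded [CPR15].

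Iakovidis and Pensia [IP26] search balls in the graph of large entries of $A$ and find a $k^{O(\log k)}$-sparse vector within a constant factor of $\mathcal Z_k$. For that goal their support is smaller than ours. Their guarantee does not compare the output with the larger value $\mathrm{SDP}_k$, which is our benchmark.

A natural way to answer our question would be to write $X=\sum_iv_iv_i^*$ with $\sum_i\|v_i\|_1^2=O(\|X\|_1)$ and round each term. Balan and Jiang [BJ24] asked whether such decompositions exist, and Bandeira, Mixon and Steinerberger [BMS24] showed that they do not. We decompose a small perturbation of $X$ instead.

**Our algorithm.** As in [FKKD15], we sample a support and then compute the top eigenvector of the induced submatrix. The difference is that the support comes from random walks on the weighted graph $(|X_{ij}|)$. Indices with $X_{ii}=0$ have zero rows in $X$, and we discard them.

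> **Algorithm 1: Random walk rounding**
>
> *Input:* $A\succeq0$, a feasible point $X$ of eqn. (2), integers $1\le m\le s$.
> *Output:* a unit vector $\hat x$ with $\|\hat x\|_0\le s$.
>
> 1. If $s\ge n$, return a top eigenvector of $A$.
> 2. Set $d_i=\sum_j|X_{ij}|$ and $P_{ij}=|X_{ij}|/d_i$.
> 3. For every index $i$, repeat the following $s$ times. Run $s$ independent walks from $i$ with transition matrix $P$, each of a uniformly random length in $\{0,\dots,m\}$. Let $S$ be the set of endpoints, and record a top unit eigenvector of $A_{SS}$, padded with zeros.
> 4. Among the recorded vectors and the standard basis vectors, return one maximizing $x^TAx$.

The algorithm runs in time polynomial in $n$. We write $\hat{\mathcal Z}=\hat x^TA\hat x$.

**Our results: upper bounds.** Let $a=\min_iA_{ii}$, the variance that any single feature is guaranteed to capture.

**Theorem 1.** *Let $A\succeq0$, let $X$ be feasible for eqn. (2), and let $0<\delta\le\epsilon\le1$. For each statement below there is a choice of $m$ and $s$ for which Algorithm 1 satisfies it with probability at least $3/4$.*

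1. *With $\ln s=O\big(\sqrt{k/\epsilon}\,\ln(6\epsilon/\delta)\big)$,*
$$\langle A,X\rangle\le\hat{\mathcal Z}+\epsilon(\hat{\mathcal Z}-a)+\delta\hat{\mathcal Z}. \tag{3}$$
2. *With $\ln s=O(\sqrt{k/\epsilon})$,*
$$\langle A,X\rangle\le(1+\epsilon)\hat{\mathcal Z}. \tag{4}$$
3. *If the rows of $A$ have norm at most one, then with $\ln s=O(\sqrt k/\epsilon)$,*
$$\langle A,X\rangle\le\hat{\mathcal Z}+\epsilon. \tag{5}$$

All implied constants are absolute, and nothing is assumed about the rank or spectrum of $X$.

To interpret eqn. (3), suppose that $A$ is a correlation matrix, meaning a PSD matrix with unit diagonal. Then $a=1$, and $\epsilon$ is the relative error in the variance gained by combining features. The optimal gain $\mathcal Z_k-1$ is also the upper restricted isometry constant of the standardized data matrix.

**Our results: lower bounds.** The sparsity required for eqn. (3) is optimal in all three parameters.

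**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $k\ge3$, $0<\epsilon\le1$, $k/\epsilon\ge\kappa_0$ and $0<\delta\le(\epsilon/k)^4$. Then some correlation matrix $A$ with $\|A\|_2\le2$ satisfies*

$$\mathrm{SDP}_k>\mathcal Z_s+\epsilon(\mathcal Z_s-1)+\delta\mathcal Z_s\qquad\text{for all }\ s\le\exp\big(c\sqrt{k/\epsilon}\,\ln(1/\delta)\big).$$

In this range, the smallest sparsity at which any rounding method can guarantee eqn. (3) is therefore

$$s=\exp\Big(\Theta\big(\sqrt{k/\epsilon}\,\ln(1/\delta)\big)\Big).$$

The matrices in Theorem 2 have very large dimension. Our last theorem gives explicit instances of polynomial dimension and also covers eqns. (4) and (5).

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all integers $k\ge3$ and $s\ge2$, the following explicit matrices of dimension $O(ks^5)$ exist.*

1. *A correlation matrix with $\mathrm{SDP}_k>1$ and $\mathrm{SDP}_k-1\ge(1+ck/\ln^2s)(\mathcal Z_s-1)$.*
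2. *A PSD matrix with rows of norm at most one such that*
$$\mathrm{SDP}_k\ge\Big(1+\frac c{\ln^3s}\Big)\mathcal Z_s\qquad\text{and}\qquad\mathrm{SDP}_k\ge\mathcal Z_s+\frac{c\sqrt k}{\ln^3s}.$$

Under the row normalization of [FKKD15], the sparsity needed for additive error $\epsilon$ thus lies between $\exp(\Omega((k/\epsilon^2)^{1/6}))$ and $\exp(O((k/\epsilon^2)^{1/2}))$. Eqn. (4) requires sparsity $\exp(\Omega(\epsilon^{-1/3}))$ already for $k=3$. For these two guarantees our exponents do not match. All our lower bounds are unconditional statements about the relaxation, and none is a computational hardness result.

## 2 Proof of Theorem 1

We perturb $X$ so that it has a square root given by a low-degree polynomial. The columns of this square root are dominated by random walk distributions, so they can be sparsified by sampling. Polynomial approximations of square roots appear in work on PSD rank [Bar12, LRS15], and Lasserre [Las07] adds small high-degree terms to obtain sums of squares. The sampling step is Maurey's empirical method.

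### 2.1 Preliminaries

If $s\ge n$, then $\hat{\mathcal Z}\ge\langle A,X\rangle$ and the theorem is immediate. We therefore assume $s<n$. Let

$$D=\operatorname{diag}(d_1,\dots,d_n),\qquad T=D^{-1/2}XD^{-1/2}.$$

The matrix $D-X$ is diagonally dominant with non-negative diagonal, hence PSD. Consequently,

$$0\preceq T\preceq I,\qquad\sum_id_i\le k,\qquad\sum_id_iT_{ii}=1. \tag{6}$$

The matrix of absolute values of $T$ equals $D^{1/2}PD^{-1/2}$. Since $T$ is symmetric, for all $i,u$ and $j\ge0$ we get

$$\big|(D^{1/2}T^je_i)_u\big|\le\sqrt{d_i}\,(P^j)_{iu}. \tag{7}$$

We write $C_m$ for the Chebyshev polynomial with $C_m(\cos\theta)=\cos m\theta$. All roots of $u\mapsto C_m(1+2u)$ are negative reals, so this polynomial has non-negative coefficients. Its first two terms are $1+2m^2u$.

We also use Bernstein's lemma: a complex polynomial of degree at most $m$ that is bounded by $B$ on $[-1,1]$ is bounded by $B\max_\pm|w\pm\sqrt{w^2-1}|^m$ at every $w\in\mathbb C$.

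### 2.2 A bound for $\hat{\mathcal Z}$

The next lemma reduces Theorem 1 to the choice of a univariate polynomial. The polynomial must be non-negative on the whole real line, which rules out the obvious choice $q(t)=t$.

**Lemma 1.** *Let $q$ be a real polynomial of degree at most $2m$, with $q\ge0$ on $\mathbb R$ and $q\le3$ on $[0,1]$. Let $Y=D^{1/2}q(T)D^{1/2}$ and $\rho>0$. If $s\ge12\cdot200^mk/\rho$, then with probability at least $3/4$,*

$$\langle A,Y\rangle\le(\operatorname{tr}Y+\rho)\,\hat{\mathcal Z}.$$

*Proof:* The real roots of $q$ have even multiplicity and the others come in conjugate pairs. Hence $q(t)=|p(t)|^2$ on $\mathbb R$ for a complex polynomial $p(t)=\sum_{j=0}^mc_jt^j$. The vectors $v_i=D^{1/2}p(T)e_i$ satisfy $\sum_iv_iv_i^*=Y$.

We have $|p|\le\sqrt3$ on $[0,1]$. Bernstein's lemma with $w=2z-1$ gives $|p(z)|\le\sqrt3(3+\sqrt{10})^m$ for $|z|=1$. By Cauchy's estimate, $|c_j|\le\sqrt3\cdot7^m$.

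Let $\pi_i(u)=\frac1{m+1}\sum_{j=0}^m(P^j)_{iu}$ be the law of the endpoint of one walk from $i$. By eqn. (7),

$$|v_i(u)|\le K\sqrt{d_i}\,\pi_i(u),\qquad K=\sqrt3\,(m+1)7^m.$$

Since $m+1\le2^m$, the hypothesis on $s$ implies $s\ge4K^2k/\rho$.

Consider one repetition of step 3 at index $i$, with endpoints $u_1,\dots,u_s$. The vector

$$\hat v_i=\frac1s\sum_{h=1}^s\frac{v_i(u_h)}{\pi_i(u_h)}\,e_{u_h}$$

is supported on $S$. It averages $s$ independent vectors, each with mean $v_i$ and with a single entry of modulus at most $K\sqrt{d_i}$. Therefore

$$\|\hat v_i\|_1^2\le K^2d_i,\qquad\mathbb E\|\hat v_i\|_2^2\le\|v_i\|_2^2+\frac{K^2d_i}s,\qquad\mathbb E\,\hat v_i^*A\hat v_i\ge v_i^*Av_i,$$

where the last inequality uses $A\succeq0$.

Put $\lambda=\langle A,Y\rangle/(\operatorname{tr}Y+\rho)$. If some $A_{uu}\ge\lambda$, then step 4 gives $\hat{\mathcal Z}\ge\lambda$. Otherwise $\lambda>0$, and all entries of the PSD matrix $A$ have modulus below $\lambda$. The random variables $\xi_i=\hat v_i^*(A-\lambda I)\hat v_i$ then satisfy $\xi_i\le\lambda K^2d_i$, and so

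$$\frac{3\lambda\rho}4\le\langle A,Y\rangle-\lambda\Big(\operatorname{tr}Y+\frac{K^2k}s\Big)\le\sum_i\mathbb E\,\xi_i\le\lambda K^2k\,\max_i\Pr[\xi_i>0].$$

Some index $i$ thus has $\Pr[\xi_i>0]\ge3\rho/(4K^2k)\ge3/s$. Whenever $\xi_i>0$, the top eigenvalue of $A_{SS}$ exceeds $\lambda$. The probability that all $s$ repetitions at this index fail is at most $e^{-3}<1/4$. ⋄

### 2.3 Proving eqns. (3) and (4)

**Lemma 2.** *Let $0<\gamma\le\eta\le1$ and $m\ge\eta^{-1/2}\ln(3\eta/\gamma)$. Then*

$$q(t)=t+\eta+\gamma\,C_m(1-2t)^2$$

*is non-negative on $\mathbb R$, and $t+\eta\le q(t)\le t+\eta+\gamma\le3$ on $[0,1]$.*

*Proof:* Only non-negativity at $t=-u$ with $u>\eta$ needs an argument. The polynomial $f(u)=C_m(1+2u)^2-1$ has non-negative coefficients and $f(0)=0$. Hence $f(u)\ge uf(\eta)/\eta$. Since $1+2\eta\ge\cosh\sqrt\eta$,

$$f(\eta)\ge\sinh^2(m\sqrt\eta)\ge\sinh^2\big(\ln(3\eta/\gamma)\big)\ge\eta/\gamma.$$

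It follows that $\gamma f(u)\ge u$, and so $q(-u)\ge0$. ⋄

Apply Lemmas 1 and 2 with

$$\eta=\frac\epsilon k,\quad\gamma=\frac\delta{2k},\quad\rho=\frac\delta2,\quad m=\Big\lceil\sqrt{k/\epsilon}\,\ln\frac{6\epsilon}\delta\Big\rceil,\quad s=\Big\lceil\frac{24\cdot200^mk}\delta\Big\rceil.$$

Because $\ln(k/\delta)=\ln(k/\epsilon)+\ln(\epsilon/\delta)\le2m$, we have $\ln s=O(m)$. Lemma 2 and eqn. (6) give

$$X+\eta D\preceq Y\preceq X+(\eta+\gamma)D.$$

Moreover $\langle A,D\rangle\ge a\operatorname{tr}D$. With probability at least $3/4$, therefore,

$$\langle A,X\rangle+\eta a\operatorname{tr}D\le\langle A,Y\rangle\le(1+\eta\operatorname{tr}D+\delta)\,\hat{\mathcal Z}.$$

Eqn. (3) follows because $\hat{\mathcal Z}\ge a$ and $\eta\operatorname{tr}D\le\epsilon$. Using eqn. (3) with both accuracy parameters equal to $\epsilon/2$ gives eqn. (4).

### 2.4 Proving eqn. (5)

Here we approximate $X$ from below. Let

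$$g(t)=\frac{1-C_{2m}(1-2t)}{8m^2},\qquad q(t)=t-g(t).$$

For $t<0$ we have $C_{2m}(1-2t)\ge1-8m^2t$, so $q(t)\ge0$. For $t>1$ we have $C_{2m}(1-2t)\ge1$, so again $q(t)\ge0$. For $t=\sin^2\theta\in[0,1]$,

$$0\le g(t)=\frac{\sin^2(2m\theta)}{4m^2}\le\min\Big\{t,\frac1{4m^2}\Big\}.$$

Thus $q$ meets the conditions of Lemma 1, $\operatorname{tr}Y\le1$, and $E=g(T)$ satisfies $E^2\preceq T/(4m^2)$.

We now use $\sqrt{d_id_j}\le(d_i+d_j)/2$, the symmetry of $A$ and $E$, the bound on the rows of $A$, and eqn. (6):

$$
\begin{aligned}
\langle A,X-Y\rangle&=\sum_{i,j}A_{ij}\sqrt{d_id_j}\,E_{ij}\le\sum_id_i\sum_j|A_{ij}||E_{ij}|\\
&\le\sum_id_i\sqrt{(E^2)_{ii}}\le\frac1{2m}\sum_id_i\sqrt{T_{ii}}\le\frac{\sqrt k}{2m}.
\end{aligned}
$$

The same computation with $T$ in place of $E$ gives $\langle A,X\rangle\le\sqrt k$, because $T^2\preceq T$.

Take $m=\lceil\sqrt k/\epsilon\rceil$, $\rho=\epsilon/(2\sqrt k)$ and $s=\lceil12\cdot200^mk/\rho\rceil$, so that $\ln s=O(m)$. By Lemma 1, with probability at least $3/4$,

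$$\langle A,X\rangle\le\epsilon/2+(1+\rho)\hat{\mathcal Z}.$$

If $\hat{\mathcal Z}\le\sqrt k$, this implies eqn. (5). Otherwise $\hat{\mathcal Z}\ge\langle A,X\rangle$ already. This completes the proof of Theorem 1.

## 3 Proofs of Theorems 2 and 3

### 3.1 Preliminaries

We first build small gaps for $k=3$ and then amplify them by duplicating coordinates.

For $0<\eta\le1$, call $(M,X_0)$ an *$(s,\eta,B)$-pair* if the following hold:

- $M$ is symmetric with unit diagonal, and $\|M\|_2\le B$.
- $x^TMx\ge-\eta\|x\|_2^2$ whenever $\|x\|_0\le s$.
- $X_0$ is feasible for eqn. (2) with $k=3$, and $\langle M,X_0\rangle\le-3\eta$.

**Lemma 3.** *Suppose an $(s,\eta,B)$-pair of dimension $N$ exists. Let $k\ge3$, $b=\lfloor k/3\rfloor$ and $\theta=1/(2bB)$. Then in dimension $bN$ there are:*

1. *a correlation matrix of spectral norm at most $2$ with $\mathcal Z_s\le1+\theta$ and $\mathrm{SDP}_k\ge1+\theta(1+b\eta)$;*
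2. *a PSD matrix with rows of norm at most one, $\mathcal Z_s\le\sqrt b/2$ and $\mathrm{SDP}_k\ge(1+\eta/B)\sqrt b/2$.*

*Proof:* Note that $B\ge1$, and let $M'=(M+\eta I)/(1+\eta)$. This matrix has unit diagonal and norm at most $B$. Its quadratic form is non-negative on $s$-sparse vectors, and $\langle M',X_0\rangle\le-\eta$.

Let $J$ be the $b\times b$ all-ones matrix. Then $X=X_0\otimes J/b$ is PSD, has trace one, and satisfies $\|X\|_1\le3b\le k$. For every symmetric $H\in\mathbb R^{N\times N}$,

$$\langle H\otimes J,X\rangle=b\langle H,X_0\rangle,\qquad x^T(H\otimes J)x=z^THz,\quad\text{where }z_i=\sum_{j=1}^bx_{ij}.$$

Here $\|z\|_0\le\|x\|_0$ and $\|z\|_2^2\le b\|x\|_2^2$. These identities give the stated bounds on $\mathcal Z_s$ and $\mathrm{SDP}_k$ for

$$A_1=(1+\theta)I-\theta\,M'\otimes J,\qquad A_2=\frac{I-M'/B}2\otimes\frac J{\sqrt b}.$$

The matrix $A_1$ has unit diagonal. It satisfies $0\preceq A_1\preceq2I$ because $\theta\le1/2$ and $\|\theta M'\otimes J\|_2\le1/2$. Both tensor factors of $A_2$ are PSD with rows of norm at most one, so the same holds for $A_2$. ⋄

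### 3.2 Proving Theorem 2

On a graph of large girth, a sparse vector sees only a forest, whereas the SDP can exploit the spectrum of the whole graph. Kernels that are PSD on trees are used in a similar way in Sherali–Adams lower bounds [CMM09]. We need the following classical fact about spherical functions [FN91], whose short proof we include.

**Lemma 4.** *Let $|t|\le3$. Define $\phi(0)=1$, $\phi(1)=t/3$, and $2\phi(r+1)=t\phi(r)-\phi(r-1)$ for $r\ge1$. Then the kernel $\phi(\operatorname{dist}(u,v))$ is PSD on the infinite $3$-regular tree.*

*Proof:* We construct Gram vectors $z_u$ on a growing subtree, starting with two unit vectors of inner product $t/3$ on a single edge. Let $v$ be a leaf of the current subtree and $p$ its neighbor there. Assign to the two other neighbors of $v$ the vectors

$$\tfrac12(tz_v-z_p)\pm\beta\zeta,\qquad\beta^2=1-\frac{t^2+3}{12}\ge0,$$

where $\zeta$ is a unit vector orthogonal to all earlier vectors.

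The two new vectors have unit norm and mutual inner product $(t^2-3)/6=\phi(2)$. Their inner product with $z_v$ is $\phi(1)$. For an old vertex $u$ at distance $r\ge1$ from $v$, their inner product with $z_u$ is $(t\phi(r)-\phi(r-1))/2=\phi(r+1)$. ⋄

**Lemma 5.** *Let $0<\eta\le1/300$, and let $R,s$ be positive integers with $s\le\eta e^{R/6}/30$. Then an $(s,\eta,B)$-pair exists with $B=2(R+1)^3e^{R\sqrt{6\eta}}$.*

*Proof:* Cubic graphs of arbitrarily large girth exist [ES63]. Passing to a bipartite double cover, we obtain a cubic bipartite graph $G$ on $N$ vertices with girth greater than $2s^2R$.

Marcus, Spielman and Srivastava [MSS15] proved that the edges of every $d$-regular graph can be signed so that the signed adjacency matrix has largest eigenvalue at most $2\sqrt{d-1}$. Let $W$ be such a matrix for $G$. Its spectrum is symmetric because $G$ is bipartite, so $\|W\|_2\le2\sqrt2$. Hence

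$$X_0=\frac1N\Big(I-\frac W{2\sqrt2}\Big)$$

is PSD, has trace one, and satisfies $\|X_0\|_1=1+3/(2\sqrt2)<3$.

Define polynomials $F_0=1$, $F_1(z)=z$, $F_2(z)=z^2-3$ and $F_{r+1}(z)=zF_r(z)-2F_{r-1}(z)$ for $r\ge2$. The entries of $F_r(W)$ are the signed counts of non-backtracking walks of length $r$. Take $\phi$ from Lemma 4 with $t=2\sqrt2(1+3\eta)<3$, and set

$$M=\sum_{r=0}^R\phi(r)F_r(W).$$

By the girth assumption, if $u,v$ are at distance $r\le R$, then $M_{uv}$ is $\phi(r)$ times the sign of the unique shortest path between them. All other entries vanish. In particular $M$ has unit diagonal, and

$$\langle M,X_0\rangle=1-\frac{3\phi(1)}{2\sqrt2}=-3\eta.$$

Next we bound $\|M\|_2$. Let $U_r$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Comparing recurrences gives, for $r\ge1$,

$$\phi(r)=\frac{F_r(t)}{3\cdot2^{r-1}},\qquad F_r(2\sqrt2\,y)=2^{r/2}\Big(U_r(y)-\frac12U_{r-2}(y)\Big).$$

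For $\alpha\ge0$ and $|y|\le\cosh\alpha$ we have $|U_r(y)|\le(r+1)e^{r\alpha}$. Using this with $\alpha=0$ and with $\alpha=\sqrt{6\eta}$ yields

$$\|F_r(W)\|_2\le\tfrac32(r+1)2^{r/2},\qquad|\phi(r)|\le(r+1)2^{-r/2}e^{r\sqrt{6\eta}}.$$

Summing the products over $r\le R$ shows that $\|M\|_2\le B$. Since $\eta\le1/300$, we also have

$$|\phi(r)|\le(r+1)e^{-r/5}\le30e^{-r/6}. \tag{8}$$

Finally, let $x$ have support $S$ with $|S|\le s$. Let $\mathcal F$ be the union of $S$ and all paths of length at most $R$ between its vertices. This subgraph has at most $s^2R$ edges, so it is a forest.

For $u,v\in S$ in the same component of $\mathcal F$, let $\widetilde M_{uv}$ be $\phi(\operatorname{dist}_{\mathcal F}(u,v))$ times the sign of the path in $\mathcal F$. Set $\widetilde M_{uv}=0$ otherwise. On a forest, path signs have the form $\sigma_u\sigma_v$, and each component embeds isometrically in the $3$-regular tree. Lemma 4 therefore gives $\widetilde M\succeq0$.

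The matrices $M_{SS}$ and $\widetilde M$ agree on pairs at distance at most $R$ in $G$. On all other pairs $M_{uv}=0$ and, by eqn. (8), $|\widetilde M_{uv}|\le30e^{-R/6}$. Hence

$$x^TMx\ge-30e^{-R/6}\|x\|_1^2\ge-30se^{-R/6}\|x\|_2^2\ge-\eta\|x\|_2^2.\qquad\diamond$$

To prove Theorem 2, write $\kappa=k/\epsilon$, $L=\ln(1/\delta)\ge4\ln\kappa$ and $b=\lfloor k/3\rfloor$. Choose

$$\eta=\frac{2\epsilon}b\in\Big[\frac6\kappa,\frac{10}\kappa\Big],\qquad R=\Big\lfloor\frac L{4\sqrt{6\eta}}\Big\rfloor,\qquad s=\Big\lfloor\frac{\eta e^{R/6}}{30}\Big\rfloor.$$

If $\kappa_0$ is large enough, then $\eta\le1/300$ and $L\sqrt\kappa/32\le R\le L\sqrt\kappa-1$. It follows that $\ln s\ge cL\sqrt\kappa$, and Lemma 5 gives a pair with $B\le2\kappa^{3/2}L^3\delta^{-1/4}$.

For the correlation matrix of Lemma 3,

$$\mathrm{SDP}_k\ge1+\theta+2\epsilon\theta,\qquad\mathcal Z_s+\epsilon(\mathcal Z_s-1)+\delta\mathcal Z_s\le1+\theta+\epsilon\theta+2\delta.$$

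It remains to check that $2\delta<\epsilon\theta$. Since $\kappa\le\delta^{-1/4}$,

$$\frac{2\delta}{\epsilon\theta}=\frac{4bB\delta}\epsilon\le3\kappa^{5/2}L^3\delta^{3/4}\le3L^3e^{-L/8},$$

which is less than one for large $\kappa_0$. The claim for smaller $s$ follows because $\mathcal Z_s$ is non-decreasing in $s$.

### 3.3 Proving Theorem 3

A matrix indexed by a cycle can be PSD on all short arcs without being PSD, as in the classical obstruction to matrix completion [GJSW84]. We place an orthonormal basis at each vertex of a cycle and change it by one Hadamard gate per step, as in Kitaev's clock construction [KSV02]. The uncertainty principle [DS89] then forces every sparse vector to split, up to a small error, into pieces living on short arcs.

**Lemma 6.** *Let $r,s$ be positive integers and $\ell=4r$. If $s\le2^{r/2}/(4\ell^3)$, there is an explicit $(s,\ell^{-2},\ell)$-pair of dimension $\ell4^r$.*

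*Proof:* Let $h=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $H_j=h^{\otimes j}\otimes I_2^{\otimes(r-j)}$ for $0\le j\le r$. Number the $\ell$ lattice points on the boundary of the square $[0,r]^2$ cyclically by $t=0,\dots,\ell-1$. If point $t$ is $(j_1,j_2)$, set $V_t=H_{j_1}\otimes H_{j_2}$. Let $V$ be the orthogonal block-diagonal matrix with blocks $V_t$.

Let $\Gamma$ be the adjacency matrix of the $\ell$-cycle, with sign $-1$ on the edge $\{\ell-1,0\}$. Define $\Sigma_{tt'}=1$ if $|t-t'|\le\ell/2$ and $\Sigma_{tt'}=-1$ otherwise. Our pair is

$$M=V^T(\Sigma\otimes I)V,\qquad X_0=\frac1{\ell4^r}\,V^T\Big[\Big(I-\frac\Gamma{2\cos(\pi/\ell)}\Big)\otimes I\Big]V.$$

The matrix $M$ has unit diagonal, and $\|M\|_2=\|\Sigma\|_2\le\ell$. The eigenvalues of $\Gamma$ are $2\cos((2j+1)\pi/\ell)$, so $X_0$ is PSD, and its trace is one.

For adjacent $t,t'$, the matrix $V_t^TV_{t'}$ applies $h$ to a single tensor factor, so its rows have $\ell_1$ norm $\sqrt2$. Thus $\|X_0\|_1=1+\sqrt2/\cos(\pi/\ell)\le3$. Since $\Sigma$ agrees with $\Gamma$ on the edges of the cycle,

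$$\langle M,X_0\rangle=1-\frac1{\cos(\pi/\ell)}\le-\frac{\pi^2}{2\ell^2}\le-\frac3{\ell^2}.$$

Now let $x=(x_t)_t$ be an $s$-sparse unit vector, and put $y_t=V_tx_t$. The coordinates of $x$ are triples $(t,u_1,u_2)$ with $u_1,u_2\in\{0,1\}^r$. For $i=1,2$, let $\Pi_i$ be the coordinate projector on $\mathbb R^{2^r}$ onto the at most $s$ strings that occur as $u_i$ in the support of $x$. All entries of $H_r$ have modulus $2^{-r/2}$, so

$$\|\Pi_iH_r\Pi_i\|_2\le\mu:=s2^{-r/2},\qquad(I-\Pi_i)H_0\Pi_i=0. \tag{9}$$

Write $\Pi_{i,0}=\Pi_i$ and $\Pi_{i,r}=I-\Pi_i$. To each corner $c=(c_1,c_2)\in\{0,r\}^2$ of the square, associate the projector $Q_c=\Pi_{1,c_1}\otimes\Pi_{2,c_2}$. These four projectors are mutually orthogonal and sum to the identity. Hence $w=(Q_cy_t)_{c,t}$ is a unit vector, and

$$x^TMx=\sum_c\sum_{t,t'}\Sigma_{tt'}\langle Q_cy_t,Q_cy_{t'}\rangle=w^T\Omega w,\qquad\Omega=I_4\otimes\Sigma\otimes I.$$

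Suppose that point $t=(j_1,j_2)$ lies on a side of the square not containing $c$, so that $j_i=r-c_i$ for some $i$. Since $x_t=(\Pi_1\otimes\Pi_2)x_t$, eqn. (9) gives $\|Q_cy_t\|_2\le\mu\|x_t\|_2$. Let $w'$ be obtained from $w$ by setting all such blocks to zero. Then $\|w-w'\|_2\le2\mu$ and $\|w'\|_2\le1$.

For each corner $c$, the remaining points form an arc of $2r-1<\ell/2$ consecutive vertices. On such an arc $\Sigma$ equals $\sigma\sigma^T$, where the sign vector $\sigma$ changes sign only across the edge $\{\ell-1,0\}$. Therefore $w'^T\Omega w'\ge0$, and

$$x^TMx\ge-\|\Omega\|_2\,\|w-w'\|_2\,(\|w\|_2+\|w'\|_2)\ge-4\ell\mu\ge-\ell^{-2}.\qquad\diamond$$

To prove Theorem 3, take the least $r$ with $2^{r/2}\ge4(4r)^3s$. Then $\ell=O(\ln s)$ and $\ell4^r=O(s^4\ln^{13}s)=O(s^5)$. Apply Lemma 3 with $\eta=\ell^{-2}$ and $B=\ell$, and note that $b\ge k/5$. The first matrix has $b\eta=\Omega(k/\ln^2s)$, and the second has $\eta/B=\Omega(1/\ln^3s)$. These give the two parts of the theorem.

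## 4 Open problems

We do not know the right dependence on $k$ in the purely multiplicative guarantee. Theorem 1 gives $\mathrm{SDP}_k\le2\mathcal Z_s$ for $s=\exp(O(\sqrt k))$, and our lower bounds do not exclude a much smaller $s$. For fixed $k\ge3$, the worst-case value of $\mathrm{SDP}_k/\mathcal Z_s-1$ lies between constant multiples of $\ln^{-3}s$ and $\ln^{-2}s$, and the exact exponent remains open. It would also be interesting to know whether a polynomial-time algorithm that avoids eqn. (2) can reach value $\mathcal Z_k-\epsilon$ with $\mathrm{poly}(k/\epsilon)$ coordinates on all PSD matrices with rows of norm at most one.

## References

- [AGJL07] A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.
- [Bar12] A. Barvinok. Approximations of convex bodies by polytopes and by projections of spectrahedra. arXiv:1204.0471.
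- [BJ24] R. Balan, F. Jiang. Factorization of positive-semidefinite operators with absolutely summable entries. arXiv:2409.20372.
- [BMS24] A. Bandeira, D. Mixon, S. Steinerberger. A lower bound for the Balan–Jiang matrix problem. arXiv:2405.06154.
- [CDWZ20] A. Chowdhury, P. Drineas, D. Woodruff, S. Zhou. Approximation algorithms for sparse principal component analysis. arXiv:2006.12748.
- [CMM09] M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC*, 2009.
- [CPR15] S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the worst-case approximability of sparse PCA. arXiv:1507.05950.
- [DMMW17] S. Dey, R. Mazumder, M. Molinaro, G. Wang. Sparse principal component analysis and its $\ell_1$-relaxation. arXiv:1712.00800.
- [DS89] D. Donoho, P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.
- [DZ25] A. Del Pia, D. Zhou. A randomized algorithm for sparse PCA based on the basic SDP relaxation. arXiv:2507.09148.
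- [ES63] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
- [FKKD15] K. Fountoulakis, A. Kundu, E.-M. Kontopoulou, P. Drineas. A randomized rounding algorithm for sparse PCA. arXiv:1508.03337.
- [FN91] A. Figà-Talamanca, C. Nebbia. *Harmonic Analysis and Representation Theory for Groups Acting on Homogeneous Trees.* Cambridge University Press, 1991.
- [IP26] G. Iakovidis, A. Pensia. Fast algorithms for sparse PCA and robust sparse estimation. arXiv:2609.09701.
- [KSV02] A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation.* AMS, 2002.
- [Las07] J. B. Lasserre. A sum of squares approximation of nonnegative polynomials. *SIAM Review*, 2007.
- [LRS15] J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
- [LX26] L. Li, Y. Xia. The continuous relaxation of sparse PCA is NP-hard. arXiv:2607.09429.
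- [MSS15] A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 2015.
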